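# Extension complexity of the Total Matching Polytope for all graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compact linear formulations of the *Total Matching Polytope* are known for trees and for complete bipartite graphs. We show that a common generalization of these two cases accounts for all small formulations. The width $\beta(G)$ measures how well $G$ decomposes, along a tree, into bipartite pieces without large induced matchings. For every graph on $n$ vertices, the extension complexity of the polytope lies between $2^{\Omega(\beta^{1/120})}$ and $(n+1)^{2\beta+3}$. We then classify the optimization problem. It is solvable in quasi-polynomial time on every class of graphs in which two explicit obstructions have polylogarithmic size and, under a standard hardness assumption, on no other class.

## 1. Introduction

The *elements* of a finite simple graph $G=(V,E)$ are its vertices and its edges. The *total graph* $T(G)$ has the elements as vertices. It joins two adjacent vertices of $G$, two edges with a common end, and an edge with each of its ends. A *total matching* is a stable set of $T(G)$, and the **Total Matching Polytope** is the corresponding stable set polytope:
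$$P_T(G):=\mathrm{STAB}(T(G)).$$
Given weights on the elements, the Weighted Total Matching Problem (WTMP) asks for a total matching of maximum weight. The *extension complexity* $\mathrm{xc}(P)$ of a polytope $P$ is the least number of inequalities in a linear system whose solution set projects onto $P$.

Total matchings were introduced in [2], and the problem is NP-hard already for bipartite graphs, see [19]. The polyhedral study begins in [12]. In [10], Ferrarini describes $P_T(G)$ for trees, derives facets from bicliques, and proposes general bipartite graphs as the next case. In [9], Faenza and Ferrarini enlarge the biclique family and obtain a complete description and a compact extended formulation for complete bipartite graphs. In [11], the authors solve the WTMP when its constraint matrix has bounded subdeterminants, and note that efficient algorithms are known only for very structured classes.

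These works settle one class at a time. We ask which graphs have a small formulation at all, and on which graphs the WTMP can be solved efficiently. For the correlation polytope the relevant parameter is treewidth [1]. Complete bipartite graphs show that it cannot be treewidth here.

**Our contributions.** We answer both questions, up to quasi-polynomial bounds.

- For every graph, $2^{c\,\beta(G)^{1/120}}\le \mathrm{xc}(P_T(G))\le (n+1)^{2\beta(G)+3}$, where $c>0$ is an absolute constant (Theorem 2). This result is unconditional. For hereditary classes without long induced paths, polynomial size is equivalent to bounded width (Corollary 3).
- The WTMP is solvable in time $n^{O(\pi^{20}\log^2 n)}$, where $\pi=\pi(G)$ is defined by two obstructions (Theorem 3). If 3-SAT needs circuits of size $2^{N^{\Omega(1)}}$, this covers every class on which the WTMP is solvable in quasi-polynomial time (Theorem 4).

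**Outline.** Section 2 constructs the formulation. Section 3 introduces the obstructions and proves lower bounds from them. Section 4 shows that a graph without obstructions has small width. Section 5 treats the optimization problem, and Section 6 lists open questions.

**Notation.** We write $n=|V|\geq 1$. For $X\subseteq V$, $N(X)$ is the set of vertices outside $X$ with a neighbor in $X$, and $N[X]=X\cup N(X)$. Components and blocks are identified with their vertex sets. $P_3$ is the path on three vertices. Disjoint paths are vertex-disjoint, and a path may be a single vertex. An *induced minor* is obtained by deleting vertices and contracting edges. Extension complexity does not increase under taking faces and projections. In particular, $\mathrm{xc}(\mathrm{STAB}(F))\le \mathrm{xc}(P_T(G))$ for every induced subgraph $F$ of $T(G)$.

## 2. Extended formulation for graphs of small width

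**Definition 1.** A *$k$-decomposition* of $G$ is a tree decomposition with bags $W_i$, together with sets $Z_i\subseteq W_i$ of size at most $k$, such that for every node $i$:

- (a) $G[W_i\setminus Z_i]$ is bipartite and has no induced matching with more than $k$ edges;
- (b) for every neighbor $j$ of $i$, the *adhesion set* $W_i\cap W_j$ has at most one vertex outside $Z_i$.

The *width* $\beta(G)$ is the least $k\ge1$ for which $G$ has a $k$-decomposition.

Trees and complete bipartite graphs have width 1. Without the condition on induced matchings, these are the bipartite tree decompositions studied in [17]. The next proof combines the disjunctive argument of [9], the fact that graphs without large induced matchings have few maximal stable sets [5], and the usual gluing along a tree decomposition, see [18].

**Theorem 1.** *If $G$ has a $k$-decomposition, then $\mathrm{xc}(P_T(G))\le (n+1)^{2k+3}$.*

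**Proof.** Merging a bag into a neighboring bag that contains it preserves (a) and (b). So we may assume that there are at most $n$ nodes.

A *state* of a vertex $v$ is $0$, or $v$ itself, or an edge incident to $v$. An assignment $\sigma$ of states to a set $W$ is *consistent* if, for every edge $uv$ of $G[W]$, we have $\sigma(u)=uv\iff\sigma(v)=uv$, and we do not have both $\sigma(u)=u$ and $\sigma(v)=v$. Total matchings correspond to consistent assignments on $V$.

For a node $i$, introduce a coordinate $\mu_{A,\tau}$ for every set $A$ that is a singleton of $W_i$ or an adhesion set at $i$, and for every assignment $\tau$ on $A$. A consistent $\sigma$ on $W_i$ defines the 0/1 vector in which $\mu_{A,\tau}=1$ exactly when $\sigma|_A=\tau$. Let $Q_i$ be the convex hull of these vectors.

Choose a point of each $Q_i$, and require adjacent nodes to agree on the coordinates of their adhesion set. This gives distributions on the consistent assignments of the bags, with equal marginals on adhesion sets. Sampling at a root, and then conditionally down the tree, produces a random consistent assignment on $V$ with these marginals. Conversely, every total matching gives such a choice of points. Hence the singleton coordinates project this system onto $P_T(G)$.

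It remains to describe $Q_i$. Let $R_1,R_2$ be the color classes of $R=W_i\setminus Z_i$, and take neighborhoods in $G[R]$. For a stable set $S\subseteq R$, choose a minimal $S'\subseteq S\cap R_1$ with $N(S')=N(S\cap R_1)$. Every vertex of $S'$ has a private neighbor. These pairs form an induced matching, so $|S'|\le k$. Moreover, $S$ is contained in the stable set
$$I=(R_2\setminus N(S'))\cup\{a\in R_1: N(a)\subseteq N(S')\}.$$
There are at most $(n+1)^k$ such sets $I$, and at most $(n+1)^k$ consistent assignments on $Z_i$.

Fix one of each, and consider the consistent extensions to $W_i$ in which a vertex $v\in R$ has state $v$ only if $v\in I$. Each $v\in R$ now has a list of permitted states. The extensions are the integer solutions of
$$\lambda\ge0,\qquad \sum_s\lambda_{v,s}=1\quad(v\in R),\qquad \lambda_{u,uv}=\lambda_{v,uv}\quad(uv\in E(G[R])),$$
where $\lambda_{v,s}=0$ if $s$ is not permitted. After equal variables are identified, the matrix consists of unit columns and columns of the incidence matrix of a bipartite graph. So the system is integral. By (b), each $\mu_{A,\tau}$ is a constant or one of the variables $\lambda_{v,s}$.

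Thus $Q_i$ is the convex hull of at most $(n+1)^{2k}$ polytopes of extension complexity at most $n(n+1)$. Balas' theorem on unions of polytopes [4] gives $\mathrm{xc}(Q_i)\le(n+1)^{2k+2}$. Summing over the nodes gives the bound. ∎

We will build decompositions from a local condition.

**Definition 2.** A *$w$-splitter* of $X\subseteq V$ is a pair $(Z,R)$ of disjoint vertex sets such that:

- $|Z|<w$;
- $G[R]$ is bipartite and has no induced matching with more than $w$ edges;
- every component of $G-(Z\cup R)$ has at most one neighbor in $R$ and contains at most $|X|/2$ vertices of $X$.

**Lemma 1.** *Suppose that, in every induced subgraph of $G$, every vertex set has a $w$-splitter. Then $G$ has a $3w$-decomposition, and one can be found in time $n^{O(w)}$.*

**Proof.** Given $X$ with $|X|\le2w$, we recursively construct a decomposition with $X\subseteq Z_i$ at the root $i$. If $n\le 2w+1$, use one bag with $Z_i=V$. Otherwise enlarge $X$ to size $2w+1$, take a splitter $(Z,R)$ of it, and set $W_i=X\cup Z\cup R$ and $Z_i=X\cup Z$.

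For a component $C$ of $G-(Z\cup R)$, the set $X_C=N(C)\cup(X\cap C)$ has at most $2w$ vertices. In particular, $N[C]$ misses a vertex of $X$. Recurse on $G[N[C]]$ and $X_C$, and join the resulting root to $i$. The new adhesion set is $X_C$, and it satisfies (b) at both ends.

Each call that recurses adds a vertex to $X$. The sets $N[C]\setminus X_C$ passed on are disjoint and avoid the enlarged $X$. So at most $n$ calls recurse.

To find a splitter, it suffices to try all $Z$, and all $R$ that are blocks of $G-Z$ or have at most one vertex. Indeed, let $(Z,R)$ be any splitter. The blocks of $G-Z$ form a tree decomposition, so some block $R'$ meets every connected set of $G-Z$ containing more than half of $X$. If $|R'\cap R|\ge2$, then $R'\subseteq R$, and $(Z,R')$ is a splitter. Otherwise a set of at most one vertex meets all $R$–$R'$ paths of $G-Z$, and this set can replace $R$. ∎

**Corollary 1.** *An extended formulation of $P_T(G)$ can be constructed in time $n^{O(\beta(G))}$.*

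**Proof.** For every $X$, a tree decomposition has a bag $W_i$ such that each component of $G-W_i$ contains at most half of $X$. In a $k$-decomposition, $(Z_i,W_i\setminus Z_i)$ is then a $(k+1)$-splitter. Induced subgraphs inherit $k$-decompositions. So we run Lemma 1 for $w=1,2,\dots$ until it succeeds, and apply the construction of Theorem 1. ∎

## 3. Four families of obstructions

A *clique model* of order $h$ is a family of $h$ disjoint connected vertex sets, the *branch sets*, any two of which are joined by an edge. A set $Y$ is *anchored* if some clique model of order $|Y|$ has exactly one vertex of $Y$ in each branch set.

An *odd $K_p$ minor* consists of $p$ disjoint trees in $G$ and a 2-coloring of their vertices such that all tree edges are bichromatic and any two trees are joined by a monochromatic edge.

**Definition 3.** The *obstructions of size $p$* are:

- **(O1)** the $p\times p$ grid as an induced minor;
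- **(O2)** an odd $K_p$ minor;
- **(O3)** an induced matching with $p$ edges whose vertex set is anchored;
- **(O4)** an anchored set that induces the disjoint union of $p$ copies of $P_3$.

We denote by $\pi(G)$ the least $p\ge2$ such that $G$ has neither (O1) nor (O4) of size $p$.

An obstruction contains obstructions of all smaller sizes. An obstruction in an induced subgraph of $G$ is also one in $G$.

An *odd subdivision* of a graph replaces each edge by a path of odd length. We adjust parities by the following operation. The edges of a subgraph $F$ of $G$ induce the line graph of $F$ in $T(G)$. *Switching* an edge $uv$ of $F$ means replacing the element $uv$ by the two elements $u$ and $v$. The result is the line graph of $F$ with $uv$ subdivided once. Edges that form an induced matching of $G$ can be switched independently.

**Proposition 1.** *Suppose that $G$ has (O2) or (O3) of size $p$. Let $H$ have maximum degree at most three and at most $p/6$ vertices. Then the line graph of some odd subdivision of $H$ is an induced subgraph of $T(G)$.*

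**Proof.** Give each vertex $a$ of $H$ its own tree or branch set $K_a$. At most three paths will leave $K_a$. A spanning tree of $K_a$ joins their starting points to a single vertex by paths that are otherwise disjoint, and this vertex represents $a$.

For (O2), give each edge $ab$ of $H$ three further trees $F_1,F_2,F_3$. Route it through $K_a,F_1,F_2,K_b$ or through $K_a,F_1,F_3,F_2,K_b$, with the same first and last connecting edges. The two routes have the same ends, so their numbers of bichromatic edges have the same parity. They have three and four monochromatic edges, respectively. Hence one of them has odd length, and $G$ contains an odd subdivision of $H$.

For (O3), give each edge $e=ab$ of $H$ a matching edge $u_ev_e$ whose two branch sets are not otherwise used. Route $e$ from $K_a$ through the branch set of $u_e$, along $u_ev_e$, and through the branch set of $v_e$ to $K_b$. Switch $u_ev_e$ if the resulting path has even length. ∎

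**Proposition 2.** *There is a constant $c_0>0$ such that the following holds. If $G$ has (O1) or (O4) of size $p$, and $H$ is a cubic planar graph with at most $c_0p$ vertices, then some odd subdivision of $H$ is an induced subgraph of $T(G)$. Given the obstruction, it can be found in polynomial time.*

**Proof.** Consider (O4), and let $K_y$ be the branch set containing $y$. Give each vertex of $H$ a copy of $P_3$, and assign the three vertices of the copy to the three incident edges. Give each edge $e$ of $H$ an edge $u_ev_e$ of a further copy. Let $y,y'$ be the two vertices assigned to $e$. Take a path from $y$ to $u_e$ in $K_y\cup K_{u_e}$, followed by $u_ev_e$ and a path from $v_e$ to $y'$ in $K_{v_e}\cup K_{y'}$. These paths are disjoint for distinct $e$. Their edges, together with the vertices of the copies given to $V(H)$, induce a subdivision of $H$ in $T(G)$. Switching $u_ev_e$ where necessary makes it odd.

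Now consider (O1). By [26], an orthogonal plane drawing of $H$ in a grid of side $O(|V(H)|)$ can be computed in polynomial time. After scaling by 7, the drawing is an induced subgraph of the grid, and each edge of $H$ is subdivided at least six times. For small $c_0$, this subdivision is an induced minor of $G$.

Let $C_a$ be the connected set contracted to $a\in V(H)$. For each edge $e=ab$, take a shortest path $P_e$ from $N(C_a)$ to $N(C_b)$ through the sets that represent the subdivision vertices of $e$. The paths $P_e$ are induced, pairwise nonadjacent, and have at least six vertices. Only the first vertex of $P_e$ has neighbors in $C_a$, and only the last has neighbors in $C_b$.

Let $y_1,y_2,y_3$ be the ends of the three paths at $C_a$. Take a shortest $y_1$–$y_2$ path $Q$ with interior in $C_a$. Take also a path $Q'$ in $C_a\cup\{y_3\}$ from $y_3$ to the interior of $Q$, meeting $Q$ only at its last vertex. Select the *vertices* of $Q$ and the *edges* of $Q'$. They induce a subdivided claw in $T(G)$.

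List the vertices and edges of $P_e$ in their natural order. Two of them are adjacent in $T(G)$ exactly when their positions differ by at most two. At an end of type $y_1$ or $y_2$, call the end vertex *terminal*. At an end of type $y_3$, call the end edge terminal. The positions of the two terminals differ by some $D\ge8$.

Go from one terminal to the other in steps of size one or two, using $j$ steps of size one, no two of them consecutive. The visited elements induce a path of length $(D+j)/2$. Both values $j\in\{0,1,2,3\}$ with $j\equiv D\pmod 2$ are possible, and they give different parities. Selecting the appropriate path on each $P_e$ joins the claws into an induced odd subdivision of $H$. ∎

**Corollary 2.** *If $G$ has an obstruction of size $p$, then $\mathrm{xc}(P_T(G))\ge2^{\Omega(p^{1/4})}$. For (O2) and (O3), the bound is $2^{\Omega(\sqrt p)}$.*

**Proof.** Obtain $H'$ from a graph $H$ by replacing an edge $ab$ with a path $a,u,v,b$. Then $\mathrm{STAB}(H)$ is a projection of the face $x_u+x_v=1$ of $\mathrm{STAB}(H')$. Also, the perfect matching polytopes of $H$ and $H'$ are affinely isomorphic.

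Avis and Tiwary [3, Section 3.4] construct, for every $N$, a cubic planar graph on $O(N)$ vertices whose stable set polytope has extension complexity $2^{\Omega(N^{1/4})}$. Proposition 2 gives the bound for (O1) and (O4).

Rothvoss [25] proves that the perfect matching polytope of $K_m$, for even $m$, has extension complexity $2^{\Omega(m)}$. Repeatedly replace a vertex of degree at least four by a $P_3$, giving two of its edges to one end and the others to the other end. This preserves the perfect matching polytope up to affine isomorphism, and ends with a graph $H$ of maximum degree three on $O(m^2)$ vertices. A perfect matching polytope is a face of the stable set polytope of the line graph, so Proposition 1 applies. ∎

## 4. Characterization of the extension complexity

We now prove that (O1)–(O3) are the only reasons for large width.

A *separation* is a pair $(A,B)$ with $A\cup B=V$ and no edge between $A\setminus B$ and $B\setminus A$. Its *order* is $|A\cap B|$. A *bramble* is a family of nonempty connected vertex sets, any two of which intersect or are joined by an edge. Its *order* is the least size of a set meeting all its members. Clique models are brambles.

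A separation $(A,B)$ *points to* a bramble if some member is disjoint from $A$. In that case every member meets $B$. Consequently, every member that avoids $A\cap B$ is disjoint from $A$.

We use three known results.

**(K1)** There is an integer $c_1\ge2$ such that every graph with a bramble of order at least $f(p,t):=c_1(pt)^{10}$ has (O1) of size $p$ or a clique model of order $2t$. Indeed, a bramble of order $b$ forces treewidth at least $b-1$. Treewidth $k^9\,\mathrm{polylog}\,k$ forces a $k\times k$ grid minor [7]. A grid minor of side $h(2p+1)$ forces (O1) of size $p$ or a $K_h$ minor [6, Theorem 17].

**(K2)** [16, Theorem 13]. There is a constant $c_2$ with the following property. Suppose that $G$ has no odd $K_p$ minor and has a clique model of order at least $c_2p\sqrt{\log 12p}$. Then there is a set $Z_0$ of at most $8p$ vertices such that the block of $G-Z_0$ that meets all branch sets disjoint from $Z_0$ is bipartite.

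**(K3)** [14]. An *$R$-path* is a path with two distinct ends in $R$ and no other vertex in $R$. A graph has either $q$ disjoint $R$-paths or a set of at most $2q-2$ vertices meeting all $R$-paths.

We write $G^Y$ for the graph obtained by making $Y$ a clique.

**Lemma 2.** *Let $(A,B)$ point to a bramble $\mathcal B$, and let $S=A\cap B$. Then $\mathcal B|_B:=\{D\cap B:D\in\mathcal B\}$ is a bramble of $G[B]^S$ whose order is at least that of $\mathcal B$. If a separation $(A',B')$ of $G[B]$ with $S\subseteq A'$ points to $\mathcal B|_B$, then $(A\cup A',B')$ is a separation of $G$ of the same order that points to $\mathcal B$.*

**Proof.** Each $D\cap B$ is nonempty. It is connected, since the parts of a path outside $B$ can be replaced by edges inside $S$. If two members do not intersect or have adjacent vertices within $B$, then both meet $A$, and so both meet $S$. A set meeting every $D\cap B$ meets every $D$.

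For the last statement, $A\cap B'\subseteq S\subseteq A'$, so the separator is unchanged. If $D\cap B$ avoids $A'$, then $D$ avoids $S$, and therefore avoids $A\cup A'$. ∎

The next lemma is a form of a result of Robertson and Seymour [24, Section 5]. We include a proof along their lines.

**Lemma 3.** *Let $|Y|=t$, and let $\mathcal K$ be a clique model of order at least $2t$ in $G^Y$. If every separation $(A,B)$ with $Y\subseteq A$ that points to $\mathcal K$ has order at least $t$, then $Y$ is anchored in $G$.*

**Proof.** We assume $t\geq1$ and use induction on $n$. Call a separation *relevant* if $Y\subseteq A$ and it points to $\mathcal K$.

Suppose that a relevant separation has order $t$ and $B\ne V$. By Lemma 2, applied to $G^Y$, and by induction, $S=A\cap B$ is anchored in $G[B]$. There are $t$ disjoint $Y$–$S$ paths in $G[A]$. Otherwise, Menger's theorem gives a separation $(A_1,A_2)$ of $G[A]$ of order less than $t$ with $Y\subseteq A_1$ and $S\subseteq A_2$, and $(A_1,A_2\cup B)$ contradicts the hypothesis. Adding these paths to the branch sets anchors $Y$.

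So we may assume that every relevant separation of order $t$ has $B=V$, and hence $A=Y$. Suppose that a branch set contains an edge $e$ with an end outside $Y$. A relevant separation of order less than $t$ in $G/e$ would give one of order $t$ in $G$ with both ends of $e$ in $A$, which is impossible. By induction, $Y$ is anchored in $G/e$, and hence in $G$.

In the remaining case, all branch sets disjoint from $Y$ are single vertices. Some $t$ of them form a clique of $G$. By the hypothesis and Menger's theorem, $t$ disjoint paths join $Y$ to this clique. They form the required model. ∎

The clique model given by (K1) may be separated from the bramble by few vertices. We next show that this can be avoided.

**Lemma 4.** *Suppose that $G$ has no (O1) of size $p$, and let $\mathcal B$ be a bramble of order at least $f(p,t)$. Then there is a clique model $\mathcal K$ of order $2t$ such that every separation of order less than $t$ that points to $\mathcal K$ also points to $\mathcal B$.*

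**Proof.** We use induction on $n$. Take a clique model $\mathcal K$ of order $2t$ from (K1). If it fails the conclusion, choose a separation $(A,B)$ of minimum order that points to $\mathcal K$ but not to $\mathcal B$. Let $S=A\cap B$, so $|S|<t$. Some member of $\mathcal B$ avoids $S$, so $(B,A)$ points to $\mathcal B$.

By minimality and Lemma 2, every separation $(A',B')$ of $G[B]$ with $S\subseteq A'$ that points to $\mathcal K|_B$ has order at least $|S|$. Thus $S$ is anchored in $G[B]$ by Lemma 3. Contract the corresponding branch sets onto $S$ and delete the rest of $B\setminus A$. This shows that $G'=G[A]^S$ is an induced minor of $G$, with fewer vertices.

Apply induction to $G'$ and $\mathcal B|_A$ to get a model $\mathcal K'$. Undo the contractions to get a model $\mathcal K''$ in $G$. We show that $\mathcal K''$ satisfies the conclusion.

Let $(A_1,B_1)$ have order less than $t$ and point to $\mathcal K''$. Put a vertex of $G'$ in $A_1'$ if the set contracted to it meets $A_1$, and define $B_1'$ likewise. Then $(A_1',B_1')$ is a separation of order less than $t$ that points to $\mathcal K'$, and hence to $\mathcal B|_A$.

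Choose $D\in\mathcal B$ avoiding $S\cup(A_1\cap B_1)$. It lies in $A\setminus B$, so it is unchanged in $G'$ and avoids $A_1'\cap B_1'$. Therefore it is disjoint from $A_1'$, and so from $A_1$. ∎

The main step is the following.

**Proposition 3.** *Let $p\ge2$, and suppose that $G$ has none of (O1), (O2), (O3) of size $p$. Then every $X\subseteq V$ has a $w$-splitter, where $w=O(p^{30})$ depends only on $p$.*

**Proof.** Let $t=c_3p^2$, where the integer $c_3\ge40$ is large enough for (K2) to apply to models of order $2t$. Let $w=f(p,t)$. The connected sets containing more than half of $X$ form a bramble $\mathcal B$. If a set $Z$ with $|Z|<w$ meets all of them, then $(Z,\emptyset)$ is a splitter.

Otherwise, take $\mathcal K$ from Lemma 4 and $Z_0$ from (K2). Let $G_0=G-Z_0$, and let $\mathcal K_0$ consist of the branch sets disjoint from $Z_0$. We use the following terms in $G_0$.

- A separation is *small* if it has order less than $2p$ and points to $\mathcal K_0$.
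- A vertex is *light* if it lies in $A\setminus B$ for some small separation $(A,B)$, and *heavy* otherwise.
- A set $Y$ is *free* if $|Y\cap A|\le|A\cap B|$ for every small separation $(A,B)$.

Subsets of free sets are free, and free sets of size $2p$ are anchored by Lemma 3. Hence no free set contains an induced matching with $p$ edges. This applies in particular to the set $R_0$ of heavy vertices, which is free by definition.

Moreover, $G[R_0]$ is bipartite. Indeed, let $W$ be the bipartite block from (K2). A component $C$ of $G_0-W$ has at most one neighbor in $G_0$. A member of $\mathcal K_0$ that avoids this neighbor meets $W$, so it avoids $C$. Thus all vertices of $C$ are light, and $R_0\subseteq W$.

*Claim. Let $q=16p^2$. There is no matching with $q$ edges, each having a light end, whose vertex set $Y$ is free.*

Suppose that there is. A light vertex lies, with all its neighbors in $G_0$, in the side $A$ of a small separation. So each light vertex of $Y$ has at most $2p-2$ neighbors in $Y$. Keep $8p^2$ of the matching edges, chosen so that their heavy ends, if any, lie in one color class of $G[R_0]$. Every edge of $G$ between two kept edges has a light end. Hence the graph recording which kept edges are joined has average degree at most $8p-8$. By Turán's theorem it has a stable set of size $p$. This is an induced matching inside a free set, a contradiction. The claim is proved.

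Delete from $G_0$ the edges inside $R_0$, and apply (K3) to $R_0$. Suppose that there are $q$ disjoint $R_0$-paths $v_i,u_i,\dots,v_i'$. Each $u_i$ is light. The single vertices $v_i$ and the subpaths from $u_i$ to $v_i'$ are $2q$ disjoint paths ending in $R_0$. For a small separation $(A,B)$ we have $R_0\subseteq B$, so each of these paths that starts in $A$ meets $A\cap B$. Thus the matching $\{u_iv_i\}$ has a free vertex set, contrary to the claim.

Therefore a set $Z_1$ of at most $2q-2$ vertices meets all the $R_0$-paths. Put
$$Z=Z_0\cup Z_1,\qquad R=R_0\setminus Z_1.$$
Then $|Z|+1<t$. Every component $C$ of $G-(Z\cup R)$ consists of light vertices and has at most one neighbor in $R$.

Suppose that some such $C$ contains more than half of $X$. The separation $(N[C],V\setminus C)$ of $G$ has order less than $t$ and does not point to $\mathcal B$. So it does not point to $\mathcal K$. Hence all branch sets avoiding $N(C)$ lie in $C$, and there are more than $t\ge2q$ of them.

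Pair up $2q$ of these branch sets and choose an edge joining each pair. The resulting matching has only light ends, and at most one vertex in each member of $\mathcal K_0$. Its vertex set is free, because a branch set that meets the side $A$ of a small separation also meets $A\cap B$. This contradicts the claim. Thus $(Z,R)$ is a $w$-splitter. ∎

We can now state the main theorem.

**Theorem 2.** *There is an absolute constant $c>0$ such that every graph $G$ satisfies*
$$2^{\,c\,\beta(G)^{1/120}}\ \le\ \mathrm{xc}(P_T(G))\ \le\ (n+1)^{2\beta(G)+3}.$$
*In particular, the Total Matching Polytopes of a class of graphs have quasi-polynomial extension complexity if and only if $\beta(G)\le(\log n)^{O(1)}$ on the class.*

**Proof.** The upper bound is Theorem 1. Let $p\ge2$ be least such that $G$ has none of (O1)–(O3) of size $p$. Proposition 3 applies to all induced subgraphs of $G$, so $\beta(G)=O(p^{30})$ by Lemma 1. For large $p$, Corollary 2 applied to an obstruction of size $p-1$ gives $\log\mathrm{xc}(P_T(G))=\Omega(p^{1/4})$. For bounded $p$, use $\mathrm{xc}(P_T(G))\ge2$. ∎

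Since $\mathrm{xc}(P_T(G))>n$, the algorithm of Corollary 1 therefore runs, on every graph, in time quasi-polynomial in the size of the smallest formulation. Excluding long induced paths gives a sharper alternative.

**Corollary 3.** *Let $\mathcal G$ be a class closed under induced subgraphs that excludes the path on $s$ vertices. If $\beta$ is bounded on $\mathcal G$, then $\mathrm{xc}(P_T(G))$ is polynomial on $\mathcal G$. Otherwise it is $2^{\Omega(\sqrt n)}$ for infinitely many $G\in\mathcal G$.*

**Proof.** The first statement is Theorem 1. An obstruction (O1) of size $s$ yields an induced path on $s$ vertices. So if $\beta$ is unbounded, Proposition 3 and Lemma 1 give (O2) or (O3) of every size $p$.

Consider the subdivision used for Corollary 2, and in case (O3) split its paths at the edges $u_ev_e$. If one of the resulting paths has at least $2s$ vertices, then its first $s$ vertices span a chord, and so do its last $s$ vertices. Using one or both chords shortens the path and preserves its ends and parity. We may therefore assume that the subdivision has $O(sp)$ vertices. They induce a member of $\mathcal G$ whose polytope has extension complexity $2^{\Omega(\sqrt p)}$. ∎

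## 5. Complexity of the optimization problem

The obstructions (O2) and (O3) encode non-bipartite matching, which is hard for linear formulations but solvable in polynomial time. We show that only (O1) and (O4) make the WTMP hard.

Input weights may be assumed nonnegative. We forbid an element by giving it weight zero and discarding it from the solution. Running times omit a factor polynomial in the encoding length of the weights.

The first lemma reduces a special case to matching. Its gadgets are of the kind used for strip compositions of claw-free graphs [22].

**Lemma 5.** *Let $U,R\subseteq V$. Suppose that every component of $G-R$ has at most two neighbors, and that no induced $P_3$ of $G[U]$ is joined to $R$ by three disjoint paths. Then a maximum weight total matching contained in $U\cup E$ can be found in polynomial time, given an oracle for the WTMP on the components of $G-R$.*

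**Proof.** Let $D$ be a union of components of $G-R$ with $|N(D)|\le2$. We can optimize over any prescribed set of elements of $G[N[D]]$ by trying all states of $N(D)$ and calling the oracle on each component. All auxiliary optima below are of this kind, and use only elements of $U\cup E$.

Components without neighbors are solved separately. For $u\in R$, let $D$ be the union of the components whose only neighbor is $u$. Consider the elements of $G[D]$ together with the edges from $u$ to $D$. Let their best contribution be $\alpha_1$ if $u$ is selected, $\alpha_0$ if some other edge at $u$ is selected, and $\alpha_2\ge\alpha_0$ otherwise.

Replace $D$ by one new vertex $u^*$, placed in $R\setminus U$, and an edge $uu^*$ of weight $\alpha_2-\alpha_0$. Add $\alpha_1-\alpha_0$ to the weight of $u$. This lowers the optimum by exactly $\alpha_0$ and preserves the hypotheses.

Now every component of $G-R$ has two neighbors. Let $D_{uv}$ be the union of those with neighbors $u,v$. Let $Q$ be a component of $G[U]$. If $Q\subseteq R$, then $Q$ contains no induced $P_3$, so it is a clique.

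If $Q$ meets $D_{uv}$, then $Q\subseteq D_{uv}\cup\{u,v\}$. Otherwise, take a shortest path in $Q$ from $D_{uv}$ to a vertex $b\notin D_{uv}\cup\{u,v\}$. Up to symmetry, it ends in an induced path $a,u,b$ with $a\in D_{uv}\cup\{v\}$. The vertex $a$ is joined to $v$ inside $D_{uv}\cup\{v\}$. The vertex $b$ is in $R$, or it lies in some $D_{uv'}$ with $v'\ne v$ and is joined through this set to $v'$. Together with $u$, this gives three disjoint paths to $R$, a contradiction.

We can thus partition $U\cup E$ into groups of three kinds:

1. a single edge of $G[R]$;
2. a component $Q\subseteq R$ of $G[U]$;
3. for $D_{uv}\ne\emptyset$, the edges with an end in $D_{uv}$ and the vertices of the components of $G[U]$ that meet $D_{uv}$.

An element *uses* a vertex if it equals it or is incident to it. Elements of different groups are adjacent exactly when they use a common vertex of $R$.

Build a multigraph, starting from $G[R]$. For a group $Q$ of the second kind, add a new vertex and join it to each $u\in Q$ by an edge with the weight of $u$. For a group of the third kind and $J\subseteq\{u,v\}$, let $g(J)$ be the optimum within the group when no vertex of $R\setminus J$ is used. Add a new vertex $d$ and new edges $ud$, $vd$, $uv$, with respective weights
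$$g(\{u\})-g(\emptyset),\qquad g(\{v\})-g(\emptyset),\qquad g(\{u,v\})-g(\emptyset).$$
A matching contains at most one edge of each added star or triangle, and so allots disjoint subsets of $R$ to the groups. Conversely, the vertices used by a total matching determine such a matching. Hence the required optimum is the maximum weight of a matching plus the sum of the values $g(\emptyset)$. It is computed by Edmonds' algorithm [8]. ∎

Call $(U,Z,R)$ a *good triple* if $R\cap Z=\emptyset$, the sets $U\setminus Z$ and $R$ satisfy the hypotheses of Lemma 5 in $G-Z$, and every component of $G-(Z\cup R)$ has at most $n/2$ vertices.

We next cover all stable sets by good triples. For graphs without many pairwise nonadjacent induced copies of $P_3$, a covering by $P_3$-free sets is given in [13]. Here such copies may be abundant, and only anchored ones are excluded. The branching rule follows the method of [15, 23], and the uncrossing step is that of important separators [20].

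**Lemma 6.** *Let $n,p\ge2$ and $w=f(p,3p)+27p^3(3\lceil\log_2n\rceil+2)$. There is a procedure running in time $n^{O(w)}$ that either aborts, or lists good triples $(U,Z,R)$ with $|Z|<w$ such that every stable set of $G$ lies in one of the sets $U$. It does not abort if $p\ge\pi(G)$.*

**Proof.** Let $\mathcal B$ be the bramble of connected sets with more than $n/2$ vertices. If some $Z$ with $|Z|<w$ meets all its members, output $(V,Z,\emptyset)$.

Otherwise, whenever $|S|<w$, the graph $G-S$ has a *giant* component with more than $n/2$ vertices. Say that $S$ *cuts off* $Y$ if $Y$ avoids this component. Equivalently, some separation $(A,B)$ with $A\cap B=S$ and $Y\subseteq A$ points to $\mathcal B$. This property is preserved when $S$ is enlarged, and all separators below have size less than $w$. Let $r(Y)$ be the least size of a set that cuts off $Y$.

*Claim. Let $j\geq 0$ and $r(Y)+j<3p$. There is a set $Z(Y,j)$ of size at most $(3p)^{j+1}$ such that every $Y'\supseteq Y$ with $r(Y')\le r(Y)+j$ is cut off by $Z(Y,j)$ together with at most $j$ further vertices.*

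We use induction on $j$. Take a separation $(A,B)$ of order $r(Y)$ that points to $\mathcal B$, with $Y\subseteq A$ and $A$ maximal. Let $S=A\cap B$. Since the order is minimum, each $z\in S$ has a neighbor $z'\notin A$. By maximality, $r(A\cup\{z'\})=r(Y)+1$. Define
$$Z(Y,0)=S,\qquad Z(Y,j)=S\cup\bigcup_{z\in S}Z(A\cup\{z'\},j-1)\quad(j\ge1).$$
The size bound follows from $|S|\le3p-1$.

Let $(A',B')$ point to $\mathcal B$, with $Y'\subseteq A'$ and order at most $r(Y)+j$. A member of $\mathcal B$ avoiding both separators is disjoint from $A\cup A'$. So $(A\cap A',B\cup B')$ and $(A\cup A',B\cap B')$ both point to $\mathcal B$. Their orders have the same sum as those of $(A,B)$ and $(A',B')$, and the first has order at least $r(Y)$. Replacing $(A',B')$ by the second, we may assume $A\subseteq A'$.

If $j=0$, maximality gives $A'=A$, and $S$ cuts off $Y'$. Let $j\geq1$. If $S\subseteq B'$, then $A'\cap B'$ consists of $S$ and at most $j$ further vertices. Otherwise some $z\in S$ lies in $A'\setminus B'$. Then $A\cup\{z'\}\subseteq A'$, and induction applies to this pair of sets. The claim is proved.

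*The procedure.* Let $\mathcal P(U,Z)$ be the family of 3-subsets of $U$ that induce a $P_3$ and are not cut off by $Z$ together with at most two further vertices. This family can only shrink when $U$ shrinks or $Z$ grows. Start with $(U,Z)=(V,\emptyset)$. While $\mathcal P=\mathcal P(U,Z)$ is nonempty, apply the first possible rule:

1. If some $Z'$ with $|Z'|\le27p^3$ satisfies $|\mathcal P(U,Z\cup Z')|\le|\mathcal P|/2$, add $Z'$ to $Z$.
2. If, for some $v\in U$, the set $N[v]$ meets at least $|\mathcal P|/(6p)$ members of $\mathcal P$, branch into $(U\setminus\{v\},Z)$ and $(U\setminus N(v),Z)$.
3. Abort.

Every stable subset of $U$ survives in one of the two branches. Along a path of the search tree, rule 1 is used at most $3\lceil\log_2n\rceil$ times, and rule 2 at most $n$ times. In the second branch $v$ becomes isolated in $G[U]$, so all members of $\mathcal P$ meeting $N[v]$ disappear. That branch is therefore taken $O(p\log n)$ times. Hence there are $n^{O(p\log n)}$ leaves, and exhaustive search gives the stated running time.

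*No abort for $p\ge\pi(G)$.* By Lemmas 4 and 3 with $t=3p$, every set $F$ with $r(F)=|F|=3p$ is anchored. Greedily choose disjoint, pairwise nonadjacent members of $\mathcal P$ whose union $F$ satisfies $r(F)=|F|$. Since (O4) of size $p$ is absent, the process stops with $|F|\le3p-3$.

Every $P\in\mathcal P$ disjoint from $N[F]$ then satisfies $r(F\cup P)\le r(F)+2$. By the claim, $P\notin\mathcal P(U,Z\cup Z(F,2))$. If rule 1 is not possible, more than half of the members of $\mathcal P$ must therefore meet $N[F]$. Some $v\in F$ then satisfies rule 2.

*The leaves.* Let $\mathcal P(U,Z)=\emptyset$. A *piece* is a connected set of $G-Z$ with at most $n/2$ vertices and at most two neighbors outside $Z$.

Suppose that distinct maximal pieces $C,C'$ intersect or are adjacent. Then $C$ meets $N(C')$ and $C'$ meets $N(C)$, so $C\cup C'$ has at most two neighbors outside $Z$. It also avoids the giant component of $G-(Z\cup N(C)\cup N(C'))$. So $C\cup C'$ is a piece, a contradiction.

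Let $R$ be the set of vertices of $G-Z$ that lie in no piece. The components of $G-(Z\cup R)$ are then the maximal pieces.

Suppose that $P\subseteq U$ induces a $P_3$ and is joined to $R$ by three disjoint paths in $G-Z$. After deleting $Z$ and at most two further vertices, one of these paths survives. Its component meets $R$, so it is not a piece and must be giant. Thus $P\in\mathcal P(U,Z)$, a contradiction. Hence $(U,Z,R)$ is good, and we output it. ∎

**Theorem 3.** *The WTMP can be solved on every graph $G$ in time $n^{O(\pi(G)^{20}\log^2n)}$.*

**Proof.** Fix $p$ and apply Lemma 6, where $w=O(p^{20}\log n)$. For each listed triple, try all states of the vertices of $Z$ whose elements form a total matching. There are at most $(n+1)^w$ choices. Forbid the elements adjacent to the chosen ones, and apply Lemma 5 to $G-Z$. Answer its oracle calls recursively. The vertices of an optimal total matching lie in some listed $U$, so the best solution found is optimal.

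There are $n^{O(w)}$ recursive calls, each on an induced subgraph with at most $n/2$ vertices. Their weights are original weights or zero. The total time is $n^{O(w\log n)}$.

Run this algorithm for $p=2,3,\dots$ until no call aborts. Any such run is correct, and no call aborts for $p=\pi(G)$. ∎

For the converse we assume a weak form of the non-uniform Exponential Time Hypothesis.

**(H)** There is $\delta>0$ such that, for all large $N$, Boolean circuits deciding 3-SAT on inputs of length $N$ have size at least $2^{N^\delta}$.

**Theorem 4.** *Assume (H), and let $\mathcal G$ be any class of graphs. The WTMP is solvable in quasi-polynomial time on $\mathcal G$ if and only if $\pi(G)\le(\log n)^{O(1)}$ on $\mathcal G$. The same holds for weights in $\{0,1\}$.*

**Proof.** Sufficiency is Theorem 3. For necessity, suppose that an algorithm solves the 0/1 instances on $\mathcal G$ in time $2^{O(\log^b n)}$, where $b\ge1$.

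The Stable Set Problem is NP-hard on cubic planar graphs [21]. So, for some constant $a$, formulas of length $N$ reduce in polynomial time to such graphs $H$ with $O(N^a)$ vertices.

Fix $G\in\mathcal G$ with $\pi(G)$ large, and an obstruction (O1) or (O4) of size $\pi(G)-1$. For some $N=\Omega(\pi(G)^{1/a})$, Proposition 2 finds an induced odd subdivision $H'$ of any such $H$ in $T(G)$. Give weight one to its elements and zero to the others. The optimum of the WTMP is then the stability number
$$\alpha(H')=\alpha(H)+\tfrac12\big(|V(H')|-|V(H)|\big).$$
Hard-wiring $G$ and the obstruction gives a circuit of size $2^{O(\log^bn)}$ for 3-SAT on inputs of length $N$. By (H), $N^\delta=O(\log^bn)$, so $\pi(G)$ is polylogarithmic. ∎

Small modifications of a biclique already show all three behaviors. Split one side of $K_{dm,dm}$ into $m$ groups of size $d$, and add for each group a new vertex adjacent to exactly that group. These graphs are chordal bipartite.

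Take the edges of a perfect matching of the biclique as branch sets, and add each new vertex to the branch set of one of its neighbors. This anchors the new vertices together with their other $d-1$ neighbors. We obtain the following.

- For $d=1$, the width is 1, and $P_T(G)$ has a formulation of polynomial size.
- For $d=2$, there is (O3) of size $m$, so $\mathrm{xc}(P_T(G))=2^{\Omega(\sqrt n)}$. Yet the WTMP is polynomial: apply Lemma 5 with $R$ the vertex set of the biclique and $U$ the complement of either side.
- For $d=3$, there is (O4) of size $m$, and the WTMP is NP-hard by Proposition 2.

## 6. Conclusion and future works

We have determined the extension complexity of the Total Matching Polytope of every graph up to a quasi-polynomial. Under (H), we have also identified all classes on which the weighted problem is solvable in quasi-polynomial time.

We have not optimized the exponent $1/120$, and its best value remains open. It is also open whether bounded $\pi$ allows a polynomial-time algorithm. Finally, our reductions use zero weights, so the problem of finding a total matching of maximum cardinality needs a classification of its own.
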